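# Learning to Hire Teams Without the Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Side-observations can greatly reduce the number of tests needed to hire a team, but the algorithms of Singla, Horvitz, Kohli and Krause must be given the graphs that generate them. How many tests are needed if the graphs are seen only through the tests themselves? Does it matter whether ties between workers are mutual? We determine the worst-case expected budget up to universal constants for $M$ tasks, $N\ge 2M$ workers, accuracy $\epsilon\le 1/8$ and error probability $\delta\le\min\{1/20,1/N\}$.

For every pair of undirected graphs, hiding the graphs costs only a constant factor. Now suppose that the mutual ties have fractional domination number at most $g$, and that up to $m$ further ties are one-way. The minimax budget is then of the order of the known-graph budget plus

$$\min\Big\{N,\ \epsilon^{-1}\sqrt{m\,g\,\gamma_o\ln(1/\delta)}\Big\},$$

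where $\gamma_o$ is the fractional domination number of the task graph. Thus extra free observations can make hiring polynomially harder. We prove matching bounds for three other classes of directed graphs, and one algorithm attains all four without knowing their parameters. Finally, for fixed $\epsilon$ and $\delta$, we construct undirected graphs for which hiding costs a factor $\Omega(\ln N/(\ln\ln N)^2)$, against a general upper bound of $O(\ln N)$.

## 1 Introduction

A recruiter with a large pool of applicants cannot afford to test them all. In the model of Singla et al. (2015), this may be unnecessary. Testing a worker on a task also yields observations of related workers and related tasks, as specified by a worker graph $G_w$ and a task graph $G_o$. Their Theorem 1 hires an $\epsilon$-optimal team by repeating each test in a dominating set of the Cartesian product $G_w\Box G_o$ a total of $L=\lceil 2\epsilon^{-2}\ln(MN/\delta)\rceil$ times.

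**Hidden graphs.** This budget can be far below the number $N$ of applicants. However, the recruiter must already know who is tied to whom, and mapping those ties by testing everyone would destroy the saving. We ask how much of the guarantee survives when the graphs are not supplied.

**One-way ties.** Singla et al. treat undirected graphs and remark that directed graphs could be handled too. For known graphs, direction indeed makes little difference. For hidden graphs it matters a great deal. A test of worker $v$ shows whom $v$ reveals, whereas the recruiter needs to know who reveals $v$. Every unreciprocated tie is therefore a false lead.

For example, take one task, $\epsilon=1/8$ and $\delta=1/N$, and suppose that some unknown worker has mutual ties with everyone. If all ties are mutual, the optimal budget is $\Theta(\log N)$. If we allow $N$ additional one-way ties, it becomes $\Theta(\sqrt{N\log N})$. The same happens if each worker may have one outgoing one-way tie per hundred mutual ties. With a known graph, the budget is $\Theta(\log N)$ in all three cases.

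**Our contributions** hold for $N\ge2M$, $\epsilon\le1/8$ and $\delta\le1/20$:

- We determine the minimax budget for four classes of hidden directed worker graphs and every task graph, up to constants when $\delta\le1/N$ (Theorem 3). This is the main result.
- We attain these bounds with one algorithm that is told nothing about either graph (Theorem 2).
- For hidden undirected graphs, we show that $5\gamma^*L$ tests suffice in expectation, where $\gamma^*$ is the fractional domination number of the product. For $\delta\le1/N$, knowing the graphs saves only a constant factor (Theorem 1).
- We show by an example that the last conclusion fails at constant confidence (Theorem 4).

## 2 Related Work

**Best action selection with known graphs.** Uniform exploration and the basic PAC lower bound are due to Even-Dar, Mannor and Mansour (2006) and Mannor and Tsitsiklis (2004). Mannor and Shamir (2011) introduced feedback graphs. Buccapatnam, Eryilmaz and Shroff (2014) explore according to a fractional dominating set, and Chen et al. (2021) use the dual packing program for lower bounds. Chen, He and Zhang (2024) find the PAC complexity of disjoint cliques at constant confidence. Our known-graph bounds are standard adaptations of this work and serve as the benchmark.

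**Learning with hidden graphs.** The closest work is by Cohen, Hazan and Koren (2016). Their procedure observes all $n$ vertices of a hidden, possibly changing graph in $O(\alpha\log n)$ expected steps, where $\alpha$ bounds the independence number. That number can be $n-1$ when the domination number is $1$. Esposito et al. (2022) study regret with unknown stochastic graphs. Russo, Song and Pacchiano (2025) identify the best action optimally as $\delta\to0$ with a fixed unknown graph. In that limit the cost of mapping a deterministic graph is negligible. To our knowledge, this cost has not previously been determined for budgets below the number of vertices.

**Covering with local information.** Borgs et al. (2012) approximate dominating sets in a network accessed by crawling and random jumps. Their impossibility results do not apply here, because a recruiter may test any applicant by name.

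Our algorithm for undirected graphs is the coupled primal–dual method of Grigoriadis and Khachiyan (1995), in the form given by Koufogiannakis and Young (2014). We observe that symmetry lets tests supply both the rows and the columns that it reads. The directed algorithm must work without the columns. It borrows capped weights (Warmuth and Kuzmin 2008), variable step sizes (Garg and Könemann 2007), and the "learn or cover" style of analysis of Gupta, Kehne and Levin (2021). Its new ingredient is a random audit of the workers whose weights are capped.

## 3 Problem Statement

**Tasks and workers.** There are $M$ tasks and $N$ workers. Each worker–task pair $(i,j)$ has a stream of i.i.d. samples in $[0,1]$ with unknown mean $\mu_{(i,j)}$. The streams are independent.

**Side-observation model.** Graphs may be directed and contain all self-loops. An arc $u\to v$ means that testing $u$ reveals $v$. We write $\mathrm{Out}(v)$ and $\mathrm{In}(v)$ for the two neighborhoods, both containing $v$. A *test* of $(i,j)$ returns the name and the next sample of every pair in

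$$\big(\mathrm{Out}(i)\times\{j\}\big)\cup\big(\{i\}\times \mathrm{Out}(j)\big).$$

This is the out-neighborhood of $(i,j)$ in $G_{wo}=G_w\Box G_o$. The graphs are fixed. They are *hidden* if the algorithm learns about them only through its tests.

For a worker $v$, put

$$\mathrm{Mut}(v)=\mathrm{In}(v)\cap \mathrm{Out}(v),\qquad \mathrm{ow}(v)=|\mathrm{Out}(v)\setminus \mathrm{In}(v)|.$$

A *one-way tie* is an arc whose reverse is absent, so $\mathrm{ow}(v)$ counts the one-way ties leaving $v$. Deleting all one-way ties from $G_w$ gives the undirected *mutual graph* $\bar G_w$.

**Fractional domination.** For a vector $x\ge0$, write $x(S)=\sum_{u\in S}x_u$, and let $|x|$ be its total weight. We call $x$ a *cover* if $x(\mathrm{In}(v))\ge1$ for all $v$. We call $y\ge0$ a *packing* if $y(\mathrm{Out}(u))\le1$ for all $u$. By linear programming duality, the minimum weight of a cover equals the maximum weight of a packing. This value is $\gamma^*(G)$, and it is at most the domination number. We abbreviate $\gamma_o=\gamma^*(G_o)$.

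**The objective.** A team of at most $M$ workers is $\epsilon$-optimal if, for every task, it contains a worker whose mean is within $\epsilon$ of the best. An algorithm is *PAC* on given graphs if, for all sample distributions, it stops and returns such a team with probability at least $1-\delta$. Its *budget* is its expected number of tests, maximized over the distributions. For a class of graphs, we also maximize over the class.

Throughout, $N\ge2M$, $0<\epsilon\le1/8$ and $0<\delta\le1/20$. We set

$$L=\big\lceil 2\epsilon^{-2}\ln(MN/\delta)\big\rceil,\qquad \ell=\epsilon^{-2}\ln(1/\delta).$$

If $\delta\le1/N$, then $\ell\le L\le7\ell$. Implied constants are universal unless stated otherwise.

## 4 Algorithms for Hiring with Hidden Graphs

### 4.1 Overview of basic approach

Both algorithms collect at least $L$ samples of every pair. For each task, they then hire the worker with the highest average over the first $L$ samples.

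This rule can fail only if a best worker is underestimated by more than $\epsilon/2$, or another worker is overestimated by more than $\epsilon/2$. By Hoeffding's inequality, the total probability is at most $MNe^{-L\epsilon^2/2}\le\delta$. So both algorithms are PAC, and only their cost remains to be analyzed.

Our procedures run in rounds. They keep a count $c_v$ of the times each vertex has been revealed, and a shrinking set of *open* vertices. The *probe distribution* is

$$p(v)=2^{-c_v}/\Psi\quad\text{for open }v,\qquad \Psi=\sum_{v\text{ open}}2^{-c_v}.$$

To *replay* a cover $x$ of $G_{wo}$ means to draw tests independently from $x/|x|$ until every pair has received $L$ new samples.

### 4.2 Algorithm ProbeSelect

This algorithm is for undirected graphs and works on the vertices of $G_{wo}$. A pair is open while $c_v<L$. All weights $w_u$ start at $1$.

> While some pair is open:
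> 1. Independently draw a probe $v\sim p$ and a pair $u\sim q$, where $q=w/|w|$.
> 2. Test both, and update the counts.
> 3. Double $w_z$ for every $z\in\mathrm{Out}(v)$.

### 4.3 Algorithm AuditSelect

With one-way ties, Step 3 rewards vertices that cannot reveal the probe. We therefore limit the weight that a worker can gain before being tested. We also set aside workers who keep being probed, and later test them directly.

The following subroutine works on the worker graph. To *query* a worker is to test that worker on the first task. Put

$$\lambda=ML,\qquad b=\lceil\gamma_oL\rceil .$$

> **Scout$(T)$.** Reset all counts. Set $w\equiv1$, $Q=\emptyset$ and $\theta=12\lambda/T$. A worker $v$ is open while $c_v<\lambda$ and $v$ has been the probe fewer than $b$ times. While some worker is open, and for at most $T$ rounds:
> 1. Let $q=w/|w|$. Draw a probe $v\sim p$ and query it.
> 2. Form the sets
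> $$R=(\mathrm{In}(v)\cap Q)\cup(\mathrm{Out}(v)\setminus Q),\qquad H=\{z\in R\setminus Q: q_z\ge1/T\}.$$
> 3. Query a worker drawn from $q$, and a uniformly random worker.
> 4. *Audit:* if $H\ne\emptyset$, query a uniformly random member of $H$.
> 5. Multiply $w_z$ by $1+\eta$ for every $z\in R\setminus H$, where $\eta=\min\{1,\theta/q(R)\}$.
> 6. Add the workers queried in this round to $Q$, and update the counts.
>
> The call *succeeds* if no worker remains open.

The set $\mathrm{In}(v)\cap Q$ is known, because every member of $Q$ has shown its out-neighborhood.

> **AuditSelect.** Test one worker on every task. This reveals $G_o$; let $f$ be an optimal cover of it. For $T=1,2,4,\dots$:
> 1. If $T>N$, query every worker, replay an optimal cover of the now known graph $G_{wo}$, and stop.
> 2. Otherwise run Scout$(T)$. If it succeeds, let $t_u$ count its queries of $u$, and let $U'$ be the set of workers it probed $b$ times. Replay the following vector and stop:
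> $$x_{(u,j)}=t_u/\lambda+\mathbf 1[u\in U']\,f_j. \tag{1}$$

## 5 Performance Analysis

### 5.1 Two basic estimates

The first estimate limits how long open vertices can keep being revealed.

**Lemma 1.** *Consider a process on $n$ vertices that runs only while some vertex is open. Suppose that closed vertices stay closed, and that every open vertex has $c_v<\lambda$, for an integer $\lambda\ge20\ln(2n)$. Let $p_t$ be the probe distribution at the start of round $t$. Let $\pi_t(v)$ be the probability, given the earlier rounds, that round $t$ reveals $v$. Then*

$$\mathbb E\sum_t\sum_v p_t(v)\pi_t(v)\le\tfrac32\lambda .$$

*Proof.* If round $t$ reveals the set $S_t$, then $p_t(S_t)\le2(1-\Psi_{t+1}/\Psi_t)$. The expression in parentheses is at most $\ln(\Psi_t/\Psi_{t+1})$ when $\Psi_{t+1}>0$. It equals $1$ in the single round, if any, with $\Psi_{t+1}=0$.

Initially $\Psi\le n$, and every positive value of $\Psi$ is at least $2^{1-\lambda}$. Hence, on every run,

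$$\sum_t p_t(S_t)\le2\big(1+\ln n+(\lambda-1)\ln2\big)\le2\ln(2n)+2\lambda\ln2\le\tfrac32\lambda.$$

Take expectations. ∎

The condition on $\lambda$ holds in all our applications, since $L\ge128\ln(20MN)$. When a cover $x$ is replayed, $\pi_t(v)\ge1/|x|$ for all $v$. Therefore

$$\text{replaying }x\text{ takes at most }\tfrac32|x|L\text{ tests in expectation.}\tag{2}$$

The second estimate underlies all our lower bounds. Choose a set $I=\{i_1,\dots,i_M\}$ of distinct workers, called *incumbents*. The *null instance* has Bernoulli samples, with mean $\frac12-2\epsilon$ at each pair $(i_j,j)$ and mean $\frac12-4\epsilon$ elsewhere. Let $n_v$ be the number of samples of the pair $v$ that an algorithm sees.

**Lemma 2.** *If an algorithm is PAC on given graphs, then on the null instance every pair $v=(i,j)$ with $i\notin I$ satisfies $\Pr(n_v>\ell/192)\ge1/2$.*

*Proof.* Under the null law $\Pr_0$, the only $\epsilon$-optimal team is $I$. Let $\Pr_1$ be the law obtained by raising $\mu_v$ to $1/2$. Under this law, $I$ is not $\epsilon$-optimal.

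Let $A$ be the event that the algorithm returns $I$ with $n_v\le\ell/192$. Then $\Pr_1(A)\le\delta$. The event depends on the stream of $v$ only through its first $s=\lfloor\ell/192\rfloor$ entries. Their likelihood ratio $Z=d\Pr_0/d\Pr_1$ satisfies

$$\mathbb E_1Z^2=(1+64\epsilon^2)^s\le\delta^{-1/3}.$$

Cauchy–Schwarz gives $\Pr_0(A)\le\delta^{1/3}$. Thus $\Pr_0(n_v\le\ell/192)\le\delta^{1/3}+\delta<1/2$. ∎

### 5.2 Performance bounds for ProbeSelect

**Theorem 1.** *On any two hidden undirected graphs, ProbeSelect has budget at most $5\gamma^*(G_{wo})L$. On any two graphs, every PAC algorithm has budget at least $\gamma^*(G_{wo})\ell/768$, even if it knows the graphs.*

*Proof.* Write $\gamma^*=\gamma^*(G_{wo})$. Let $\tau$ be the number of rounds and $v_t$ the probe in round $t$. By symmetry, that round multiplies $|w|$ by

$$1+q_t(\mathrm{Out}(v_t))=1+q_t(\mathrm{In}(v_t))\le1+\pi_t(v_t).$$

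By Lemma 1, the final weights satisfy $\mathbb E\ln|w|\le\ln(MN)+1.5L\le1.55L$.

Let $x$ be an optimal cover. Each round increases $\sum_ux_u\log_2w_u$ by $x(\mathrm{In}(v_t))\ge1$, so $\tau\le\gamma^*\log_2|w|$. The budget is therefore

$$2\,\mathbb E\tau\le(3.1/\ln2)\,\gamma^*L\le5\gamma^*L.$$

For the lower bound, let $y$ be an optimal packing. Choose as incumbents the $M$ workers with the smallest sums $\sum_jy_{(i,j)}$. As $N\ge2M$, the other workers carry weight at least $\gamma^*/2$. Each test increases $\sum_vy_vn_v$ by at most $1$. By Lemma 2, the expected final value of this sum is at least $(\gamma^*/2)(\ell/384)$. ∎

### 5.3 Performance bounds for AuditSelect

Recall that $\lambda=ML$ and $b=\lceil\gamma_oL\rceil$. Call a number $B\ge1$ *admissible* if there are a vector $x\ge0$ on the workers and a set $U$ of workers such that $|x|\le B$, $b|U|\le B$, and every $v\notin U$ satisfies

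$$x(\mathrm{Mut}(v))\ge\lambda+\mathrm{ow}(v)\qquad\text{or}\qquad|\mathrm{In}(v)|\ge N\lambda/B. \tag{3}$$

In the first condition, each false lead adds one unit to a worker's demand. It is multiplied neither by $L$ nor by a logarithm, which is what makes the final bounds tight.

**Theorem 2.** *On any two hidden directed graphs, and for every admissible $B$, AuditSelect has budget*

$$O\big(\gamma^*(G_{wo})L+\min\{N,B\}\big).$$

**Lemma 3.** *If $B$ is admissible and $500B\le T\le N$, then Scout$(T)$ succeeds with probability at least $3/4$.*

*Proof.* Fix $x$ and $U$ witnessing admissibility. We begin with two invariants.

First, every $z\notin Q$ has $q_z\le2/T$. Initially $q_z=1/N\le1/T$. While $z\notin Q$, its probability can increase only when it is below $1/T$, and then by a factor of at most two. Now $R$ contains $\mathrm{Mut}(v)$, and $R\setminus\mathrm{In}(v)$ consists of at most $\mathrm{ow}(v)$ workers outside $Q$. Hence

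$$x(R)\ge x(\mathrm{Mut}(v)),\qquad q(R)\le q(\mathrm{In}(v))+2\,\mathrm{ow}(v)/T. \tag{4}$$

Second, each round multiplies $|w|$ by at most $1+\theta$. Thus $|w|\le Ne^{12\lambda}\le2^{18\lambda}$ throughout. The nondecreasing potential

$$\Phi=\sum_zx_z\log_2w_z$$

therefore stays in $[0,18\lambda B]$.

We now assign each round to the first of four types that applies. The type is determined by the earlier rounds and the probe $v$.

*Type 1: $v\in U$.* No worker is the probe more than $b$ times, so there are at most $B$ such rounds.

*Type 2: $q(\mathrm{In}(v))\ge\theta$ or $|\mathrm{In}(v)|\ge\theta N$.* Step 3 of Scout gives $\pi_t(v)\ge\theta$. By Lemma 1, the expected number of such rounds is at most $3\lambda/(2\theta)=T/8$.

In every remaining round, $v\notin U$ and $|\mathrm{In}(v)|<\theta N\le N\lambda/B$. So the first condition in (3) holds. Put $a=\lambda+\mathrm{ow}(v)$. By (4), we have $x(R)\ge a$ and $q(R)\le12a/T$. Consequently,

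$$\eta\ge\lambda/a,\qquad |H|\le Tq(R)\le12a .$$

*Type 3: $x(H)<a/2$.* Since $\log_2(1+\eta)\ge\eta$ on $[0,1]$, the potential $\Phi$ increases by at least $\eta\,x(R\setminus H)\ge\lambda/2$. There are at most $36B$ such rounds.

*Type 4: $x(H)\ge a/2$.* The audited worker is new to $Q$, and its expected $x$-weight is $x(H)/|H|\ge1/24$. The quantity $x(Q)$ never decreases and never exceeds $B$. The expected number of such rounds is therefore at most $24B$.

In total, the expected number of rounds is at most $61B+T/8\le T/4$. A failed call uses all $T$ rounds, so Markov's inequality completes the proof. ∎

*Proof of Theorem 2.* A test reveals at most $2N$ pairs, so $\gamma^*(G_{wo})\ge M/2$. This accounts for the initial $M$ tests.

After a successful call, each worker $v$ either has $t(\mathrm{In}(v))=c_v\ge\lambda$ or belongs to $U'$. Hence (1) is a cover of $G_{wo}$. Since $|t|\le4T$ and $|U'|\le T/b$, its weight is at most

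$$4TM/\lambda+T\gamma_o/b\le5T/L.$$

By (2), stage $T$ costs $O(T)$ tests in expectation, including this replay. If the stage with $T>N$ is reached, its replay adds at most $\frac32\gamma^*(G_{wo})L$.

The values of $T$ that are reached sum to at most $4N$. For a second bound, let $T_0$ be the least power of two that is at least $500B$. By Lemma 3, stage $2^iT_0$ is reached with probability at most $4^{-i}$. The expected sum is thus also at most $3T_0=O(B)$. ∎

## 6 Matching Lower Bounds

### 6.1 The price of one-way ties

Fix a task graph and an integer $g$ with $1\le g\le N$. The known-graph benchmark is a linear program on the tasks alone:

$$\Gamma_g=\max\Big\{\sum_{j=1}^M y_j:\ 0\le y_j\le g\ \text{ and }\ y(\mathrm{Out}(j))\le N\ \text{ for all }j\Big\}.$$

Taking $y_j=\min\{g,N/M\}$ shows that

$$\Gamma_g\ge\min\{N,gM\}. \tag{5}$$

In particular, $\Gamma_g=gM$ whenever $gM\le N$.

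**Theorem 3.** *Fix any task graph and one of the following classes of worker graphs, where $m,\Delta\ge1$ are integers and $\kappa>0$.*

| Class | Domination | One-way ties | Price $P(s)$ |
|---|---|---|---|
| (a) | $\gamma^*(\bar G_w)\le g$ | at most $m$ in total | $\min\{N,\sqrt{m g\gamma_o s}\}$ |
| (b) | $\gamma^*(\bar G_w)\le g$ | $\mathrm{ow}(v)\le\Delta$ for all $v$ | $\min\{N,g\Delta\}$ |
| (c) | $\gamma^*(\bar G_w)\le g$ | $\mathrm{ow}(v)\le\kappa(\lvert\mathrm{Mut}(v)\rvert-1)$ for all $v$ | $\min\{N,\sqrt{\kappa NgMs}\}$ |
| (d) | $\gamma^*(G_w)\le g$ | at most $m$ in total | $\min\{N,m\gamma_o s\}$ |

*AuditSelect has budget $O(\Gamma_gL+P(L))$ on the class. Every algorithm that is PAC on the class with $G_w$ hidden has budget $\Omega(\Gamma_g\ell+P(\ell))$, even if it knows the class and the task graph.*

*For $\delta\le1/N$, the minimax budget is therefore $\Theta(\Gamma_g\ell+P(\ell))$. With known graphs, it is $\Theta(\Gamma_g\ell)$.*

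We first identify the known-graph term.

**Lemma 4.** *Every worker graph in these classes has $\gamma^*(G_{wo})\le\Gamma_g$. Each class contains an undirected graph with $\gamma^*(G_{wo})\ge\Gamma_g/3$.*

*Proof.* All four classes have $\gamma^*(G_w)\le g$. Let $Y$ be a packing of $G_{wo}$. Its restriction to one task is a packing of $G_w$, and its restriction to one worker is a packing of $G_o$. Hence $y_j=\sum_iY_{(i,j)}$ is feasible for $\Gamma_g$.

Conversely, divide the workers into $g$ disjoint cliques of size at most $2N/g$. Let $y$ attain $\Gamma_g$, and set $Y_{(i,j)}=y_j/(3N)$. A test reveals weight at most $2/3$ through the worker graph and at most $1/3$ through the task graph. Thus $Y$ is a packing of weight $\Gamma_g/3$. ∎

**The hard instances.** Take positive integers $g,k,D,d$ with $gkD\le N/2$ and $gd\le N/2$. Build $g$ disjoint communities as follows.

- Each community has $d$ *brokers* and $k$ *cells*. A cell is a clique of $D$ *remote* workers.
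- All workers who are not remote, including all brokers, form one clique, the *core*.
- Every remote worker has an arc to every broker of its community.
- One broker in each community, its *hub*, has an arc to every remote worker of that community.

The $g$ hubs dominate the mutual graph. A remote worker has $D$ mutual ties to other workers and $d-1$ outgoing one-way ties. There are no other one-way ties. In each community, the recruiter must either find the hub or test the cells directly.

**Lemma 5.** *An algorithm that is PAC for every hidden choice of hubs has budget at least*

$$\frac g{768}\min\big\{d,\ k\,\gamma^*(K_D\Box G_o)\,\ell\big\}.$$

*The same holds if the arcs from remote workers to brokers are omitted.*

*Proof.* Choose the hubs independently and uniformly. Use the null instance with $M$ fixed incumbents in the core. Fix a community, and let $\rho$ be the probability that its hub is ever tested.

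Suppose first that $\rho\ge1/4$. Fix the algorithm's random choices, the sample streams and the other hubs. Consider the run in which no broker of this community has arcs to remote workers. The real run agrees with it until the hub is first tested. The order in which this run tests brokers does not depend on the hub. Hence the hub is among the first $s$ distinct brokers tested in this community with probability at most $s/d$.

If $X$ counts the distinct brokers tested in this community, it follows that

$$\mathbb EX=\sum_{s\ge0}\Pr(X>s)\ge\sum_{s\ge0}\big(\tfrac14-\tfrac sd\big)_+\ge\frac d{32}.$$

Suppose instead that $\rho<1/4$. Let $v$ be a pair whose worker lies in one of the community's cells. By Lemma 2, with probability at least $1/4$ the hub is never tested and $n_v>\ell/192$. On that event, all samples of $v$ come from tests of workers in its cell. These tests therefore reveal $v$ at least $\ell/768$ times in expectation.

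Weight these counts by an optimal packing of $K_D\Box G_o$. Each test contributes at most $1$, so each of the $k$ cells receives at least $\gamma^*(K_D\Box G_o)\ell/768$ tests in expectation.

The communities are disjoint, so their contributions add. Some choice of hubs attains at least the average. The argument did not use the arcs from remote workers to brokers. ∎

*Proof of Theorem 3.* The known-graph statement, and the lower bound $\Omega(\Gamma_g\ell)$, follow from Lemma 4, Theorem 1 and (2).

**Lower bounds for (a)–(c).** Write $P=P(\ell)$. In cases (a) and (b), put $\phi=\gamma_o$ and $D=1$. In case (c), put $\phi=M$ and $D=\lfloor NM\ell/P\rfloor\ge M$. In every case,

$$1\le\phi\le M,\qquad\gamma^*(K_D\Box G_o)\ge\phi/2.$$

In case (c), the last inequality holds because a test reveals at most $2D$ of the $DM$ pairs. Set

$$d=\Big\lfloor\frac P{2g}\Big\rfloor,\qquad k=\Big\lfloor\frac P{2g\phi\ell}\Big\rfloor.$$

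If $k=0$, then $P\le2\min\{N,gM\}\ell\le2\Gamma_g\ell$ by (5), and there is nothing more to prove.

Otherwise $d\ge k\ge1$, $gd\le N/2$ and $gkD\le N/2$. Also $d\ge P/(4g)$ and $k\phi\ell\ge P/(4g)$, so Lemma 5 gives a budget of $\Omega(P)$. It remains to check that the instances belong to the class.

- In (a), the number of one-way ties is at most $gkd\le P^2/(4g\gamma_o\ell)\le m$.
- In (b), we have $d\le\Delta$.
- In (c), we have $\kappa D\ge\kappa NM\ell/(2P)\ge P/(2g)\ge d$.

**Lower bound for (d).** Use one community with $D=1$, $d=\lfloor N/2\rfloor$ and $k=\min\{m,d\}$, and omit the arcs from remote workers to brokers. The hub reveals everyone, and there are exactly $k$ one-way ties. Lemma 5 gives $\Omega(\min\{N,m\gamma_o\ell\})$.

**Upper bounds.** In cases (a)–(c), let $h$ be a cover of $\bar G_w$ of weight at most $g$. For a threshold $d>0$, take $x=(\lambda+d)h$ and $B=g(\lambda+d)$. Every worker with $\mathrm{ow}(v)\le d$ satisfies the first condition in (3). We choose $d$ and $U$ to handle the others.

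- In (a), take $d=\sqrt{mb/g}$ and $U=\{v:\mathrm{ow}(v)>d\}$. Then $b|U|\le bm/d=gd\le B$.
- In (b), take $d=\Delta$ and $U=\emptyset$.
- In (c), take $d=\sqrt{\kappa N\lambda/g}$ and $U=\emptyset$. If $\mathrm{ow}(v)>d$, then $|\mathrm{In}(v)|>d/\kappa=N\lambda/(gd)\ge N\lambda/B$.

In case (d), let $h$ be a cover of $G_w$ of weight at most $g$. Take $x=\lambda h$, and let $U$ be the set of endpoints of one-way ties. Outside $U$ we have $\mathrm{Mut}(v)=\mathrm{In}(v)$ and $\mathrm{ow}(v)=0$. So $B=g\lambda+2mb$ is admissible.

In all four cases, (5) gives

$$\min\{N,B\}\le\min\{N,gML\}+O(P(L))\le\Gamma_gL+O(P(L)).$$

Theorem 2 and Lemma 4 complete the proof. ∎

### 6.2 Undirected graphs at constant confidence

By Theorem 1, hiding undirected graphs increases the optimal budget by a factor of at most $O(1+\ln N/\ln(1/\delta))$. For fixed $\epsilon$ and $\delta$, this is nearly attained.

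**Theorem 4.** *Let $M=1$, and let $r$ be a positive multiple of $4$. There is an undirected graph on $N$ workers, with $r^r\le N\le r^{3r}$, such that:*

1. *If the graph is known, $r\lceil2\epsilon^{-2}\ln(2r^3/\delta)\rceil$ tests suffice.*
2. *An algorithm that is PAC on all hidden relabelings of the graph has budget at least $r^2/32$.*

*For fixed $\epsilon$ and $\delta$, the ratio is $\Omega(\ln N/(\ln\ln N)^2)$.*

*Proof.* Take $r$ blocks. Each has $r^2$ pairwise nonadjacent remote workers and $\binom{r^2}{r}+1$ helpers. One helper, the hub, is adjacent to all remote workers of the block. For each set of $r$ remote workers in the block, one other helper is adjacent to exactly those remote workers. All helpers of all blocks, together with one further worker, form a clique. The bounds on $N$ follow from $r^r\le\binom{r^2}r\le r^{2r}$.

If the graph is known, test each hub $s=\lceil2\epsilon^{-2}\ln(2r^3/\delta)\rceil$ times and hire the worker with the best average. The $r^3$ remote workers receive $s$ samples each, and everyone else receives $rs$. As in Section 4.1, the error probability is at most

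$$r^3\cdot\frac{\delta}{2r^3}+N\Big(\frac{\delta}{2r^3}\Big)^r\le\delta .$$

For the lower bound, use the null instance with the further worker as incumbent. Permute the helpers' names uniformly and independently within each block.

Fix a block. Suppose that fewer than $r/4$ of its workers have been tested, and that the hub is not among them. Let $A$ be its set of tested remote workers. Call an untested helper of the block a *candidate* if it is adjacent to all of $A$. The hub is a candidate. At least $\binom{r^2-|A|}{r-|A|}\ge r^2-|A|$ helpers are adjacent to all of $A$, so there are at least $r^2-r/4\ge r^2/2$ candidates.

Permuting the roles of the candidates changes nothing that the algorithm has seen. Given the history, the hub is therefore uniform among them. It follows that the hub is among the first $r/4$ distinct workers tested in the block with probability at most $(r/4)(2/r^2)\le1/8$.

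Let $Z$ count the distinct workers tested in the block. If $Z\le r/4$ and the hub is untested, at most a quarter of the block's remote workers are ever observed. By Lemma 2, the expected fraction observed is at least one half. Hence

$$\tfrac12\le\tfrac14+\tfrac18+\Pr(Z>r/4).$$

Thus $\mathbb EZ\ge r/32$. Summing over the $r$ blocks proves the claim. ∎

## 7 Conclusions and Future Work

We have determined how far the assumption of known graphs can be removed from the worst-case guarantee of Singla et al. For $\delta\le1/N$, undirected graphs can be hidden at the cost of a constant factor. One-way ties carry the additional price given by Theorem 3, even though they only add observations.

For larger $\delta$, the upper and lower bounds in Theorems 1 and 3 may differ by a factor $O(\ln N/\ln(1/\delta))$. Theorem 4 shows that hiding can cost nearly this factor at constant accuracy and confidence, but the exact trade-off remains open. We have also not treated budgets that depend on the gaps between workers, where the cost of discovering ties must be weighed against the chance that the workers concerned are eliminated early.
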